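# A short complexity proof, with a correction, for a predictor-corrector infeasible-interior-point method for the Cartesian $P_*(\kappa)$-LCP over symmetric cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sayadi Shahraki, Mansouri and Zangiabadi stated the iteration bound $O(\sqrt{\mathrm{cond}(G)}(1+\kappa)^2r\log\varepsilon^{-1})$ for a wide-neighbourhood infeasible-interior-point method. Their proof uses a residual estimate that their algorithm does not guarantee. We show that the theorem is false as printed, even if the starting point dominates a solution. We then give a short, self-contained proof of the bound for every run on which the estimate holds. The same proof gives the bound from every starting point in the neighbourhood that dominates a solution, once the duality gap in the algorithm is replaced by the larger of the gap and the scaled infeasibility. For strictly feasible problems, we also obtain the bound for the original algorithm with a sufficiently large starting point and safeguarded steps.

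**KEYWORDS** Infeasible-interior-point method; wide neighbourhood; linear complementarity problem; symmetric cone; $P_*(\kappa)$-property

## 1. Introduction

The polynomial theory of interior-point methods (IPMs) began with Karmarkar [1] and was carried over to symmetric cones by Nesterov and Todd [2] and Schmieta and Alizadeh [3]. Kojima et al. [4] developed it for linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices. Luo and Xiu [5] treated the symmetric cone LCP (SCLCP) with the Cartesian $P_*(\kappa)$-property.

The wide neighbourhood $\mathcal N(\tau,\beta)$ of Ai and Zhang [6] was adapted to symmetric cones by Liu et al. [7]. Yang et al. [8] combined it with a damped residual in the Newton system. Sayadi Shahraki et al. [9] added a corrector and stated the bound $O(\sqrt{\mathrm{cond}(G)}(1+\kappa)^2r\log\varepsilon^{-1})$ for the Cartesian $P_*(\kappa)$-SCLCP [9, Theorem 4.15]. Recent work on the nonnegative orthant analyses other algorithms: Lee and Yun [10] obtain the same order for full-Newton steps, and Ma et al. [11] improve the dependence on $\kappa$ for a feasible method.

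The analysis in [9] has fourteen lemmas, seven of them without proof. One of these, Lemma 4.5, is an estimate of the residual taken over from [12]. Such estimates normally need a starting point that dominates a solution, and an infeasibility that falls at least as fast as the gap [13,14]. The algorithm of [9] enforces neither condition. In fact **its theorem is false as printed** (Section 4.3), so it cannot be proved without a correction. We prove the stated bound, for all symmetric cones, all $\kappa\ge0$ and the whole commutative class of directions, in three settings:

- for the original algorithm, on every run where [9, Lemma 4.5] holds, that is, wherever the argument of [9] applies;
- for a variant with one quantity redefined, from every starting point in $\mathcal N(\tau,\beta)$ that dominates a solution;
- for the original algorithm on a strictly feasible problem, with a sufficiently large starting point and safeguarded steps.

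The first two share one proof, which consists of four short lemmas and a preliminary inequality. We treat the damped predictor as a single direction, so a triangle inequality replaces the two auxiliary directions of [9], their four trace estimates and a quadratic equation. We also bound the derivative of the remainder along the search arc. This one bound replaces the three polynomial estimates used in [9] for monotonicity, centrality and decrease of the gap. The third setting needs one more argument, which the main proof does not use.

Section 2 collects the algebraic background and Section 3 describes the algorithms. Section 4 contains the analysis and the counterexamples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras and symmetric cones

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle a,b\rangle=\mathbf{Tr}(a\circ b)$. Put $L(a)b=a\circ b$ and $Q(a)=2L(a)^2-L(a^2)$. We write $a\preceq b$ if $b-a\in\mathcal K$, and order pairs componentwise. The projection of $a$ onto $\mathcal K$ is $a^+$, and $a^-=a-a^+$. We use the following standard facts [3,16].

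**(J1)** The cone $\mathcal K$ is self-dual, and $a\preceq b$ implies $\|a^+\|\le\|b\|$. Moreover $\|a\circ b\|\le\|a\|\|b\|$ and $|\mathbf{Tr}\,a|\le\sqrt r\|a\|$. If $a\in\mathcal K$, then $\|a\|\le\mathbf{Tr}\,a$.

**(J2)** Operator commuting elements share a Jordan frame. A frame $e_1,\dots,e_r$ gives an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal V_{ij}$ with $\mathcal V_{ii}=\mathbb Re_i$. For $x=\sum x_ie_i$, the operators $L(x)$ and $Q(x)$ act on $\mathcal V_{ij}$ as the scalars $(x_i+x_j)/2$ and $x_ix_j$.

**(J3)** Let $u,x,s\in\operatorname{int}\mathcal K$. Then $Q(u)$ is a self-adjoint automorphism of $\mathcal K$ with inverse $Q(u^{-1})$. The element $Q(x^{1/2})s$ has determinant $\det x\det s$. Its eigenvalues do not change when $(x,s)$ is replaced by $(Q(u)x,Q(u^{-1})s)$.

The next inequality is known, as is the idea of its proof; see [17, Theorem 4.2].

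**Lemma 2.1:** *If $x\in\operatorname{int}\mathcal K$, $s\in\mathcal J$ and $t\in\mathbb R$, then $\|(te-Q(x^{1/2})s)^+\|\le\|(te-x\circ s)^+\|$.*

***Proof:*** By (J2), $S=Q(x^{1/2})L(x)^{-1}$ acts on $\mathcal V_{ij}$ as $2\sqrt{x_ix_j}/(x_i+x_j)$, so $Se=e$ and $\|S\|\le1$. Also by (J2), $L(x)^{-1}=\int_0^\infty Q(\exp(-\xi x/2))\,d\xi$, so $S\mathcal K\subseteq\mathcal K$. With $a=te-x\circ s$ we get $te-Q(x^{1/2})s=Sa\preceq S(a^+)$. Now apply (J1). □

### 2.2. IPM for the Cartesian $P_*(\kappa)$-SCLCP

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$. Given a linear map $\mathcal A:\mathcal J\to\mathcal J$ and $q\in\mathcal J$, the problem is to find $z=(x,s)$ with
$$x,s\in\mathcal K,\qquad s=\mathcal Ax+q,\qquad\langle x,s\rangle=0.\tag{1}$$
A pair satisfying the first two conditions is *feasible*. It is *strictly feasible* if also $x,s\in\operatorname{int}\mathcal K$. Let $\Gamma=\{(a,\mathcal Aa):a\in\mathcal J\}$. We assume the Cartesian $P_*(\kappa)$-property:
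$$\langle a,b\rangle\ge-4\kappa\sum_{l=1}^N\max\{\langle a^{(l)},b^{(l)}\rangle,0\}\qquad\text{for all }(a,b)\in\Gamma.\tag{2}$$

An iterate $z=(x,s)$ has gap $\mu=\langle x,s\rangle/r$ and residual $\rho=s-\mathcal Ax-q$. An element $u\in\operatorname{int}\mathcal K$ scales each pair $(a,b)$ to $(\tilde a,\tilde b)=(Q(u)a,Q(u^{-1})b)$. The commutative class consists of those $u$ for which $\tilde x$ and $\tilde s$ operator commute. It contains the Nesterov–Todd (NT) scaling ($\tilde x=\tilde s$), the $xs$ scaling ($\tilde s=e$) and the $sx$ scaling ($\tilde x=e$). For $u$ in this class, put
$$w=\tilde x\circ\tilde s=Q(\tilde x^{1/2})\tilde s,\qquad G=L(\tilde s)^{-1}L(\tilde x),\qquad H=(L(\tilde x)L(\tilde s))^{1/2}.$$

## 3. Algorithm

Fix $0<\beta\le1/2$ and $0<\tau\le1/4$, and put $\eta=\beta\tau$ and $\bar\kappa=1+2\kappa$. Each iterate carries a number $\varphi\in[0,1]$ with $\rho=\varphi\rho^0$. We treat two algorithms together. They differ only in the definition of one quantity:
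$$\nu=\mu\quad\text{(Algorithm 1)},\qquad\qquad\nu=\max\{\mu,\varphi\mu^0\}\quad\text{(Algorithm 2)}.$$
Algorithm 1 is the method of [9]. Algorithm 2 borrows the idea of tying the target to the infeasibility from methods such as that of Roos [15].

The iterates are required to satisfy
$$x,s\in\operatorname{int}\mathcal K,\qquad\|(\tau\nu e-Q(x^{1/2})s)^+\|\le\eta\nu.\tag{3}$$
For $\nu=\mu$ this defines $\mathcal N(\tau,\beta)$. Dividing by $\nu$ shows that a larger $\nu$ gives a stronger condition, so both algorithms stay in $\mathcal N(\tau,\beta)$.

Put $f=\tau\nu e-w$, $h=f^-+\sqrt rf^+$ and $R=\sqrt{(1+\eta)r\nu}$. The predictor $\Delta=(\Delta x,\Delta s)$ solves
$$\mathcal A\Delta x-\Delta s=\delta\rho,\qquad\tilde s\circ\Delta\tilde x+\tilde x\circ\Delta\tilde s=h,\tag{4}$$
where $\delta$ is the largest number in $[0,1]$ for which
$$\langle\Delta x,\Delta s\rangle\ge-\tfrac35\bar\kappa R^2.\tag{5}$$
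In [9] the same direction is written as a convex combination of the solutions for $\delta=0$ and $\delta=1$. The corrector $\Delta^c=(\Delta x^c,\Delta s^c)$ solves
$$\Delta^c\in\Gamma,\qquad\tilde s\circ\Delta\tilde x^c+\tilde x\circ\Delta\tilde s^c=-\Delta\tilde x\circ\Delta\tilde s.\tag{6}$$

Along the arc $z(\alpha)=z+\alpha\Delta+\alpha^2\Delta^c$ we have $\varphi(\alpha)=(1-\delta\alpha)\varphi$, and we define $\mu(\alpha)$ and $\nu(\alpha)$ accordingly. A step $\alpha\in[0,1]$ is *admissible* if, on $[0,\alpha]$, the arc satisfies (3) and $\nu(\cdot)$ is nonincreasing. Let $\omega$ be an upper bound for $\sqrt{\mathrm{cond}(G)}$ over the run, and put
$$\alpha_0=\frac{\eta}{4\omega\bar\kappa\sqrt r},\qquad\delta_0=\frac{\sqrt\eta}{240\bar\kappa\sqrt r}.\tag{7}$$

> **Algorithms 1 and 2**
>
> Input: $\varepsilon\in(0,1)$ and $z^0\in\mathcal N(\tau,\beta)$. Set $z=z^0$ and $\varphi=1$.
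>
> 1. Stop if $\max\{\mu/\mu^0,\varphi\}\le\varepsilon$.
> 2. Choose $u$ in the commutative class and compute $\delta$, $\Delta$ and $\Delta^c$ from (4)–(6).
> 3. Choose an admissible step $\alpha\ge\alpha_0$.
> 4. Replace $(z,\varphi)$ by $(z(\alpha),\varphi(\alpha))$ and return to Step 1.

The analysis in [9, Lemmas 4.12 and 4.14] takes the largest admissible step. By Lemma 4.4 below, Step 3 covers that choice whenever a largest step exists.

## 4. Complexity analysis

Fix an iterate satisfying (3). For pairs $y=(a,b)$ and $y'=(a',b')$, put $\hat a=G^{-1/2}\tilde a$, $\hat b=G^{1/2}\tilde b$ and
$$|y|^2=\|\hat a\|^2+\|\hat b\|^2,\qquad\Sigma y=\hat a+\hat b,$$
$$\ell(y)=\langle a,s\rangle+\langle b,x\rangle,\qquad y*y'=\tilde a\circ\tilde b'+\tilde a'\circ\tilde b.$$
The operators $Q(u)$ and $G$ are self-adjoint and preserve each $\mathcal J_l$, so $\langle\hat a^{(l)},\hat b^{(l)}\rangle=\langle a^{(l)},b^{(l)}\rangle$. The definitions then give
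$$|y|^2=\|\Sigma y\|^2-2\langle a,b\rangle,\qquad\|\Sigma y\|\le\sqrt2|y|,\qquad\tilde s\circ\tilde a+\tilde x\circ\tilde b=H\Sigma y.\tag{8}$$
The first lemma collects estimates that are familiar from [3–5,7,14].

**Lemma 4.1:**

(a) *$\|H^{-1}\|\le(\eta\nu)^{-1/2}$ and $\|H^{-1}h\|\le R$.*

(b) *If $y\in\Gamma$, then $|y|\le\sqrt{\bar\kappa}\,\|\Sigma y\|$. In particular, (4) and (6) have unique solutions.*

(c) *If $y\succeq0$, then $|y|\le\ell(y)/\sqrt{\eta\nu}$.*

(d) *$\|y*y'\|\le\omega|y||y'|$.*

***Proof:*** Let $x_i$, $s_i$ and $w_i=x_is_i$ be the eigenvalues of $\tilde x$, $\tilde s$ and $w$ in a common frame. By (3) and (J3), $\|f^+\|\le\eta\nu$, so $w_i\ge(\tau-\eta)\nu\ge\eta\nu$.

(a) The eigenvalues of $H^2$ are $(x_i+x_j)(s_i+s_j)/4\ge\sqrt{w_iw_j}\ge\eta\nu$. Since $|f_i^-|\le w_i$,
$$\|H^{-1}h\|^2=\sum_i\frac{h_i^2}{w_i}\le\sum_iw_i+\frac{r\|f^+\|^2}{\eta\nu}\le R^2.$$

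(b) We have $\langle a^{(l)},b^{(l)}\rangle\le\frac14\|(\Sigma y)^{(l)}\|^2$, so (2) gives $\langle a,b\rangle\ge-\kappa\|\Sigma y\|^2$. Now use (8).

(c) On $\mathcal V_{ij}$, the operator $G^{-1}$ acts as $(s_i+s_j)/(x_i+x_j)$. This is at most $s_is_j/(\eta\nu)$, because $x_i\ge\eta\nu/s_i$. Hence
$$\sqrt{\eta\nu}\,\|\hat a\|\le\|Q(\tilde s^{1/2})\tilde a\|\le\mathbf{Tr}\big(Q(\tilde s^{1/2})\tilde a\big)=\langle a,s\rangle.$$
Likewise $\sqrt{\eta\nu}\,\|\hat b\|\le\langle b,x\rangle$. Add the two inequalities.

(d) We have $\|\tilde a\circ\tilde b'\|\le\|\tilde a\|\|\tilde b'\|\le\omega\|\hat a\|\|\hat b'\|$, and similarly for the other term. Apply the Cauchy–Schwarz inequality. □

We measure the residual by $\sigma=\min\{|(a,b)|:b-\mathcal Aa=\rho\}$. The *residual estimate* is the inequality
$$\sigma\le8\bar\kappa r\sqrt{\nu/\eta}.\tag{9}$$
Lemma 4.5 of [9] asserts that $\sigma\le2(1+4\kappa)r\sqrt{\mu/((1-\beta)\tau)}$, which implies (9).

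**Lemma 4.2:** *Let $d=(a,b)$ and $y$ satisfy $d+y\in\Gamma$, $\|\Sigma d\|\le R$ and $|y|\le R/30$. Then $\langle a,b\rangle\ge-\frac35\bar\kappa R^2$. Consequently, (5) holds whenever $\delta\sigma\le R/30$. Thus Step 2 is well defined, and it gives $\delta\ge\delta_0$ if (9) holds.*

***Proof:*** By Lemma 4.1(b) and (8),
$$|d|\le|d+y|+|y|\le\sqrt{\bar\kappa}\,(R+\sqrt2|y|)+|y|\le\tfrac{13}{12}\sqrt{\bar\kappa}\,R.$$
Hence $\langle a,b\rangle\ge-\frac12|d|^2\ge-\frac35\bar\kappa R^2$. For the consequence, take $d=\Delta$, so that $\Sigma d=H^{-1}h$, and let $y$ be $\delta$ times a pair attaining $\sigma$. □

The next lemma is the classical comparison with a solution; compare [10,13,14].

**Lemma 4.3:** *If $z^0\succeq z^*$ for some solution $z^*$ of (1), and $\varphi\mu^0\le\nu$, then (9) holds.*

***Proof:*** For any feasible $\bar z$, the pair $z'=(x',s')=\varphi z^0+(1-\varphi)\bar z\succeq0$ has residual $\rho$, so $z-z'\in\Gamma$. In each block, $\langle x-x',s-s'\rangle$ is at most the nonnegative number $\langle x,s\rangle+\langle x',s'\rangle$. Therefore (2) gives
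$$\ell(z')\le(1+4\kappa)\big(r\mu+\langle x',s'\rangle\big)\le2\bar\kappa\big(r\mu+\langle x',s'\rangle\big).\tag{10}$$
Take $\bar z=z^*$. Then $\langle x',s'\rangle\le(\varphi^2+2\varphi(1-\varphi))r\mu^0\le2r\nu$, so $\ell(z')\le6\bar\kappa r\nu$. The pair $y=\varphi(z^0-z^*)$ satisfies the constraint defining $\sigma$, and $0\preceq y\preceq z'$. Lemma 4.1(c) gives $\sigma\le\ell(z')/\sqrt{\eta\nu}$, and (9) follows. □

The last lemma does not depend on (9).

**Lemma 4.4:** *The step $\alpha_0$ is admissible, and for $0\le\alpha\le\alpha_0$,*
$$(1-\alpha)\nu\le\nu(\alpha)\le\big(1-\alpha\min\{\delta,\tfrac12\}\big)\nu.\tag{11}$$

***Proof:*** From (5), (6), (8) and Lemma 4.1,
$$|\Delta|^2\le R^2+\tfrac65\bar\kappa R^2\le4\bar\kappa r\nu,\qquad|\Delta^c|\le\sqrt{\frac{\bar\kappa}{\eta\nu}}\,\frac\omega2|\Delta|^2\le\omega\bar\kappa\sqrt{\frac r\eta}\,|\Delta|.\tag{12}$$
Let $0\le\alpha\le\alpha_0$. Then $\alpha|\Delta^c|\le\frac14\sqrt\eta\,|\Delta|\le\frac1{10}|\Delta|$. By (4) and (6),
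$$\tilde x(\alpha)\circ\tilde s(\alpha)=w+\alpha h+E(\alpha),\qquad E(\alpha)=\alpha^3\Delta*\Delta^c+\tfrac12\alpha^4\Delta^c*\Delta^c.$$
Lemma 4.1(d) bounds the derivative of the remainder:
$$\|E'(\alpha)\|\le\big(\tfrac3{10}+\tfrac2{100}\big)\omega\alpha|\Delta|^2\le\tfrac13\eta\sqrt r\,\nu.\tag{13}$$

*The gap.* We have $\mathbf{Tr}\,h=r(\tau\nu-\mu)+(\sqrt r-1)\mathbf{Tr}\,f^+$, and the last term lies in $[0,r\eta\nu]$. Since $r\mu'(\alpha)=\mathbf{Tr}(h+E'(\alpha))$ and $2\eta\le\tau\le\frac14$, we obtain from (13) that
$$\mathbf{Tr}\,h\le r(\tfrac38\nu-\mu),\qquad\eta\nu-\mu\le\mu'(\alpha)\le\tfrac12\nu-\mu.\tag{14}$$
Hence $(1-\alpha)\mu\le\mu(\alpha)\le(1-\alpha)\mu+\alpha\nu/2$. Together with $\varphi(\alpha)=(1-\delta\alpha)\varphi$, this proves (11).

If $\mu\ge\nu/2$, then $\mu(\cdot)$ and $\varphi(\cdot)$ are both nonincreasing. Otherwise $\mu(\alpha)\le\nu/2<\nu(\alpha)$, so $\nu(\alpha)=\varphi(\alpha)\mu^0$. In both cases $\nu(\cdot)$ is nonincreasing on $[0,\alpha_0]$.

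*The neighbourhood.* Put $\theta=\nu(\alpha)/\nu\in[\frac12,1]$. The definition of $h$ gives $w+\alpha h\succeq0$ and $f-\alpha h\preceq(1-\alpha\sqrt r)f^+$. Thus
$$\tau\nu(\alpha)e-\tilde x(\alpha)\circ\tilde s(\alpha)\preceq\theta(f-\alpha h)-E(\alpha)\preceq\theta(1-\alpha\sqrt r)f^+-E(\alpha).$$
By (13), the right-hand side has norm at most
$$\theta(1-\alpha\sqrt r)\eta\nu+\tfrac13\alpha\sqrt r\,\eta\nu\le\eta\nu(\alpha).$$
By (J1), Lemma 2.1 and (J3), the arc satisfies (3) as long as it stays interior. Up to that point $\det x(\alpha)\det s(\alpha)\ge(\eta\nu/2)^r$. By continuity, the arc cannot reach the boundary on $[0,\alpha_0]$. □

### 4.1. Polynomial complexity

**Theorem 4.5:** *Consider either*

(i) *a run of Algorithm 1 on which (9) holds at every iteration, or*

(ii) *any run of Algorithm 2 with $z^0\succeq z^*$ for some solution $z^*$ of (1).*

*If $\sqrt{\mathrm{cond}(G)}\le\omega$ throughout, then the run stops after at most*
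$$\big\lceil960(\beta\tau)^{-3/2}\,\omega(1+2\kappa)^2r\log\varepsilon^{-1}\big\rceil$$
*iterations, with $\|s-\mathcal Ax-q\|\le\varepsilon\|s^0-\mathcal Ax^0-q\|$ and $\langle x,s\rangle\le\varepsilon\langle x^0,s^0\rangle$.*

***Proof:*** In case (ii), $\varphi\mu^0\le\nu$ by definition, so (9) holds by Lemma 4.3. In both cases Lemma 4.2 gives $\delta\ge\delta_0$. The chosen step satisfies $\alpha\ge\alpha_0$ and $\nu(\alpha)\le\nu(\alpha_0)$. By Lemma 4.4, each iteration therefore multiplies both $\nu$ and $\varphi$ by at most $1-\alpha_0\delta_0$. Since $\mu\le\nu$ and $\nu^0=\mu^0$, the stopping test is met within $\lceil(\alpha_0\delta_0)^{-1}\log\varepsilon^{-1}\rceil$ iterations. □

**Corollary 4.6:** *Fix $\beta$ and $\tau$. In either case of Theorem 4.5, the bound is $O((1+\kappa)^2r\log\varepsilon^{-1})$ for the NT direction and $O((1+\kappa)^2r^{3/2}\log\varepsilon^{-1})$ for the $xs$ and $sx$ directions.*

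***Proof:*** The operator $G$ equals $I$, $L(w)$ and $L(w)^{-1}$, respectively, and $\eta\nu\le w_i\le r\nu$. So we may take $\omega=1$ in the first case and $\omega=\sqrt{r/\eta}$ in the other two. □

### 4.2. Large starting points

The estimate (9) can also be guaranteed for Algorithm 1 itself, by restricting the starting point and the step. We require
$$\mu(\alpha)\ge\exp(-\alpha)\mu.\tag{15}$$
The step $\alpha_0$ always qualifies, since (14) and $\alpha_0\le\eta$ give $\mu(\alpha_0)\ge(1-\alpha_0+\alpha_0^2)\mu$.

**Theorem 4.7:** *Suppose that (1) is strictly feasible, as is assumed in [9]. There is a number $\zeta_0$, depending only on the problem, $\kappa$, $\beta$ and $\tau$, with the following property. If Algorithm 1 starts at $x^0=s^0=\zeta e$ with $\zeta\ge\zeta_0$, and its steps satisfy (15), then (9) holds at every iteration. Hence the bounds of Theorem 4.5 and Corollary 4.6 apply.*

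***Proof:*** Take a feasible $\bar z$ with $me\preceq\bar x,\bar s\preceq Me$, where $m>0$. Let $\zeta\ge M$, $\psi=\varphi\zeta$ and $T=\mathbf{Tr}(x+s)$. Both components of the pair $z'$ in (10) lie between $\max\{\psi,m\}e$ and $(\psi+M)e$. Using (10), and applying Lemma 4.1(c) to $\varphi(z^0-\bar z)$ and to $\bar z$, we get
$$T\le\frac{2\bar\kappa r(\mu+2\psi^2+2M^2)}{\max\{\psi,m\}},\qquad\sigma\le\frac{\psi T}{\sqrt{\eta\mu}},\qquad|\bar z|\le\frac{MT}{\sqrt{\eta\mu}}.$$

Let $B\ge\max\{1,M\}$, and suppose that the current iterate satisfies
$$\mu\ge\psi\max\{\psi,B\}.\tag{16}$$
Then
$$\sigma\le\Big(6\min\Big\{1,\frac\psi m\Big\}+\frac{4M^2}{Bm}\Big)\bar\kappa r\sqrt{\frac\mu\eta},\qquad\text{and}\qquad|\bar z|\le\frac{10M}B\,\bar\kappa r\sqrt{\frac\mu\eta}\quad\text{if }\psi>B.$$
Fix $B$, independently of $\zeta$, so large that (16) has three consequences:

- (9) holds, so $\delta\ge\delta_0$;
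- if $\psi\le1/B$, then $\sigma\le R/30$, so $\delta=1$;
- if $\psi>B$, then $|\bar z|\le R/30$.

In the last case $\delta\ge\frac58$. To see this, solve (4) with $\delta=\frac58$ and put $d=\Delta+\delta z$, so that $d-\delta\bar z\in\Gamma$. By (14), $\gamma=\delta(\mathbf{Tr}\,h+\delta r\mu)\le0$. Since $\Sigma z=2w^{1/2}$, we have $\|\Sigma d\|^2=\|H^{-1}h\|^2+4\gamma\le R^2$. Lemma 4.2 gives $\langle\Delta x,\Delta s\rangle+\gamma\ge-\frac35\bar\kappa R^2$, which implies (5).

It remains to prove (16) by induction. It holds initially if $\zeta\ge B$. Suppose that it held at all earlier iterates. Each step multiplied $\psi$ by at most $\exp(-\delta\alpha)$ and $\mu$ by at least $\exp(-\alpha)$. Let $t_1$ and $t_2$ be the total lengths of the steps taken from iterates with $\psi>B$ and with $1/B<\psi\le B$, respectively. Since no step exceeds 1,
$$t_1\le1+\tfrac85\log\zeta,\qquad t_2\le1+2\delta_0^{-1}\log B.$$
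All other steps had $\delta=1$. Therefore
$$\mu\ge\psi\zeta\exp(-\tfrac38t_1-t_2)\ge\psi\,\zeta^{2/5}\exp(-2)B^{-2/\delta_0}\ge B\psi,$$
provided that $\zeta$ exceeds a threshold depending only on $B$ and $\delta_0$. If $\psi>B$, then every earlier step had $\delta\ge\frac58$, so also $\mu\ge\zeta^2\exp(-t_1)\ge\psi^2$. This proves (16). □

### 4.3. Counterexamples to the uncorrected statement

Let $\mathcal J=\mathbb R^r$ with the NT scaling, so that $\omega=1$. For any pair $y=(a,b)$, the ratios $|a_i|/x_i$ and $|b_i|/s_i$ are at most $|y|/\sqrt{\eta\mu}$. By (12), an iteration of Algorithm 1 thus multiplies each coordinate of $z$ by at most a constant $C=C(r,\kappa,\eta)$, whatever step is taken.

**Example 1:** *Some condition on the starting point is needed.* Take $r=1$, $\mathcal A=0$, $\kappa=0$, $q>2$ and $x^0=s^0=1$. The problem is strictly feasible, and every iterate has $s=\varphi+(1-\varphi)q$. Stopping with $\varepsilon=1/2$ requires $s\ge q/2$, and hence at least $\log(q/2)/\log C$ iterations. This is unbounded in $q$, contrary to [9, Theorem 4.15].

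**Example 2:** *Dominating a solution is not enough for Algorithm 1.* Take $r=N=3$, $\beta=1/2$, $\tau=1/31$, $x^0=s^0=e$ and
$$\mathcal A=\frac1{16}\begin{pmatrix}2&-1810&896\\16&21&2\\0&-1610&796\end{pmatrix},\qquad x^*=(0,0,\tfrac1{62}),\qquad s^*=(1,1,0),\qquad q=s^*-\mathcal Ax^*.$$
The principal minors of $16\mathcal A$ are $2$, $21$, $796$, $29002$, $1592$, $19936$ and $11072$. So $\mathcal A$ is a $P$-matrix, and every $P$-matrix is $P_*(\kappa)$ for some $\kappa$ [4]. The third column is positive, so the problem is strictly feasible. Also $z^0\succeq z^*$ and $\rho^0=\frac1{62}(3590,-151,3266)$.

Put $t=32\alpha/31$. Substitution in (4) and (6) shows that the first arc, for $\delta=1$, is
$$x=e-\tfrac t4(6,3,2)+\tfrac{t^2}4(2,-1,-2)=(1-t)\big(1-\tfrac t2,\,1+\tfrac t4,\,1+\tfrac t2\big),$$
$$s=e+\tfrac t{16}(9,-3,-7)+\tfrac{t^2}{64}(22,7,18).$$
Here $\langle\Delta x,\Delta s\rangle=-16/31$, so (5) holds and $\delta=1$ is selected. The gap $1-\frac{15}{16}t-\frac{49}{768}t^3+\frac1{768}t^4$ has negative derivative along the arc. For $t<1$, every $x_is_i/(1-t)$ lies in $[\frac14,3]$, so $x_is_i\ge\mu/12>\tau\mu$. Thus every $\alpha<31/32$ is admissible, and the first step can make $x_3$ arbitrarily small while leaving $\varphi>1/32$.

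On the other hand, every iterate satisfies
$$0<s_3\le\tfrac{796}{16}\big(x_3-\tfrac1{62}\big)+\tfrac{3266}{62}\varphi.$$
Stopping with $\varepsilon=1/100$ therefore requires $x_3>1/200$. Since $x_3$ grows by at most the factor $C$ per iteration, the number of iterations is unbounded.

Insisting on the largest step does not help. Lower $s_1^*,s_2^*,x_3^*$ slightly, so that $q$ and $\Delta x$ range over open sets and $z^0\succeq z^*$ still holds. As the perturbation vanishes, $\delta$ remains 1 and the supremum of the admissible steps tends to $31/32$. This supremum is attained unless $x(\alpha)=0$ there, which forces $\det[e,\Delta x,\Delta x^c]=0$. Since $\Delta x^c=(\mathcal A+I)^{-1}(\Delta x\circ(\Delta x-h))$, the determinant is a polynomial in $\Delta x$. It is not identically zero, because its cubic part does not vanish at $(1,0,0)$. Hence there are arbitrarily small perturbations for which the largest step exists, and it makes $x_3$ arbitrarily small.

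## 5. Concluding remarks

The iteration bound of [9] follows from three estimates: a triangle inequality for the damping parameter, a comparison with a solution, and a derivative bound along the arc. The unrestricted statement in [9] is false. The bound holds for the original algorithm whenever the residual estimate does, in particular on strictly feasible problems with a sufficiently large starting point and steps satisfying (15). After $\mu$ is replaced by $\max\{\mu,\varphi\mu^0\}$, it holds from every starting point in $\mathcal N(\tau,\beta)$ that dominates a solution, without (15). We have not determined whether domination together with (15) suffices for the original algorithm.
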